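# Cascades of realignments in opinion dynamics on sparse signed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repelling and the opposing opinion dynamics on random graphs sampled from a signed graphon, and ask on which side each agent lies at large times. The graphon may give only the first of a sequence of answers. We assume that the spectrum of the graphon Laplacian begins, without resonance, at the minimum degree, that the agents of nearly minimal degree are of a single type, and that their mass follows a power law with exponent $\beta>1$. This excludes step graphons and Lipschitz graphons on an interval. For degrees $d$ between a suitable power of $\log n$ and $n^{1-c}$, the normalized opinions of almost all agents pass through explicit deterministic profiles $h_1,h_2,\dots$, whereas the graphon solution converges to $h_1$. For $k>\beta/2$, the $k$-th switch occurs at a sharp time proportional to $\sqrt{(2k-\beta)d\log d}$. If $d=n^{1/\Lambda}$ with $\Lambda$ not an integer, the cascade stops at $h_{\lceil\Lambda\rceil}$. In one example, almost the whole population changes sign at every switch.

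**Index terms.** Signed graphons; W-random graphs; opinion dynamics; polarization; long-time behavior.

## I. Introduction

The repelling and the opposing models are the two standard linear descriptions of opinion formation with antagonistic ties [2], [3]. In the first, opinions may diverge. In the second, they typically decay to zero. In both, the informative quantity at large times is the normalized opinion vector, whose signs divide the population into camps. For unsigned networks, this point of view goes back to [4].

Prisant, Garin and Frasca [1] proved that both dynamics on sampled signed graphs converge to their graphon counterparts on bounded time intervals. They single out large times as the next question. Here we ask whether the graphon predicts the camps.

It does so when the dominant mode is a simple isolated eigenvalue excited by the initial condition (Proposition 1). Our main contributions concern the case without such an eigenvalue. They hold under Assumption 1, which includes the exponent $\beta>1$, and for degrees $d$ in the range of Assumption 2.

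- Theorem 2 shows that the normalized graphon solution converges in measure to a multiple of an explicit profile $h_1$.
- Theorem 3 shows that the sampled network leaves $h_1$ and visits further profiles $h_2,h_3,\dots$ at explicit times. If $d=n^{o(1)}$, the number of stages is unbounded. Under a Hölder condition, each switch with $k>\beta/2$ follows a Gaussian curve in a window of length $\sqrt d$.
- Theorem 4 shows that, if $\log n/\log d$ tends to a finite non-integer $\Lambda$, the network reaches $h_{\lceil\Lambda\rceil}$ and stays there forever.

Thus two networks with the same graphon and the same initial opinions can end in opposite camps because their densities differ.

The mechanism is as follows. At large times the solution is driven by a shrinking set of agents of lowest degree. On the graphon, this set influences a typical agent along walks of every length. On a sparse graph, it eventually becomes too small to reach a typical agent in one step, then in two steps, and so on. Each time, one term disappears from the profile.

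*Related work.* Finite-time graphon limits are established in [1], [5]. Consensus for the graphon equation is studied in [6], and bifurcations from an isolated eigenvalue in [7]. Von Luxburg, Belkin and Bousquet [8] showed that eigenvectors of sampled Laplacians converge when a simple eigenvalue lies outside the range of the degree function, and that this can fail otherwise. Localization at vertices of extreme degree is analyzed in [9] by the cavity method, and rigorously for adjacency matrices in [10]. Section V gives a closer comparison and the origins of our tools.

*Outline.* Section II defines the models and the profiles. Section III describes the structure of solutions at large times, and Section IV derives the cascade from it. Sections V and VI contain a discussion and two examples, and Section VII concludes.

## II. Opinion dynamics on graphs and graphons

### A. The two models

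Let $I=[0,1]$ and let $W:I^2\to[-1,1]$ be symmetric and Borel, with $W(x,x)=0$ by convention. Write $T_Wf=\int W(\cdot,y)f(y)\,dy$. Let $X_1,X_2,\dots$ be independent and uniform on $I$. Given these, the symmetric $n\times n$ matrix $A$ has independent entries
$$A_{ij}=\operatorname{sign}W(X_i,X_j)\cdot\operatorname{Ber}\big(\varepsilon_n|W(X_i,X_j)|\big),\qquad i<j,$$
and zero diagonal. Put $d=n\varepsilon_n$. With the time scaling of [1], the dynamics are
$$\dot u^{(n)}_i=-M_iu^{(n)}_i+\frac1d\sum_jA_{ij}u^{(n)}_j,\qquad \partial_tu=-mu+T_Wu. \tag{1}$$

- In the *repelling* model, $M_i=d^{-1}\sum_jA_{ij}$ and $m=T_W1$.
- In the *opposing* model, $M_i=d^{-1}\sum_j|A_{ij}|$ and $m=T_{|W|}1$.

The initial conditions are $g(X_i)$ and $g$, for a bounded Borel function $g$. The repelling model conserves the average, and we measure opinions from it. In that model we therefore assume $\int g=0$ and center $u^{(n)}(0)$.

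Set $\theta=2$ in the repelling model and $\theta=0$ in the opposing model, and define
$$L=m-T_{W-\theta},\qquad \lambda_*=\operatorname{ess\,inf}m,\qquad a=m-\lambda_*\in[0,2].$$
Then $u(t)=e^{-tL}g$; the constant $\theta$ only moves the conserved mode above $\lambda_*$. The essential spectrum of $L$ begins at $\lambda_*$. Throughout, $c,C$ denote positive constants that may change from line to line.

### B. The case of an isolated eigenvalue

The following observation, in the spirit of [8], is included for contrast.

**Proposition 1 (Isolated dominant mode).** *Let $d/\log n\to\infty$. Suppose that the bottom of the spectrum of $L$ is a simple eigenvalue $\lambda_1<\lambda_*$, whose unit eigenfunction $\varphi$ satisfies $\int g\varphi\ne0$. Let $u_n$ be the step function obtained by ordering the agents by latent variable. Then, in probability,*
$$\sup_{t\ge0}\left\|\frac{u_n(t)}{\|u_n(t)\|_2}-\frac{u(t)}{\|u(t)\|_2}\right\|_2\to0 .$$

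*Proof.* Let $m_n$ and $W_n$ be the step functions of $M$ and $A$, and let $L_n=m_n-T_{W_n/\varepsilon_n-\theta}$. Bernstein's inequality gives $\max_i|M_i-m(X_i)|\to0$. By [1, Sect. IV], $m_n\to m$ and $u_n(0)\to g$ in $L^2$, and $T_{W_n/\varepsilon_n}\to T_W$ in norm.

Let $\lambda_2\in(\lambda_1,\lambda_*]$ be the bottom of the rest of the spectrum. If unit vectors $f_n\perp\varphi$ converge weakly to $f$, compactness of $T_W$ and lower semicontinuity give
$$\liminf\langle f_n,(L_n-\lambda_*)f_n\rangle\ge\langle f,(L-\lambda_*)f\rangle\ge\lambda_2-\lambda_* .$$
Also $(L_n-\lambda_1)\varphi\to0$. Hence $L_n$ has a simple lowest eigenvalue, with a gap bounded below and an eigenfunction tending to $\varphi$. Both normalized solutions are then within $Ce^{-ct}+o(1)$ of the same vector $\pm\varphi$. On bounded intervals, $u_n\to u$ uniformly in $L^2$ by [1, Thm. 5]. ∎

### C. Assumptions and limit profiles

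**Assumption 1.**

(a) For some $\beta>1$, $|\{a\le s\}|\asymp s^\beta$ for $0<s\le1$.

(b) There are a function $w$ with $\sigma^2:=\int|w|>0$ and a number $g_*$ such that
$$\operatorname*{ess\,sup}_{a(x)\le s}\big(\|W(x,\cdot)-w\|_1+|g(x)-g_*|\big)\to0\quad\text{as }s\to0 .$$

(c) The top $\mu$ of the spectrum of $a^{-1/2}T_{W-\theta}\,a^{-1/2}$ satisfies $\mu<1$.

By (a), $1/a$ is integrable. The operator in (c) is therefore Hilbert–Schmidt, and $\mu\ge0$. Comparing quadratic forms shows that $L$ has an eigenvalue below $\lambda_*$ exactly when $\mu>1$. Among graphons with no such eigenvalue, (c) excludes only the resonant case $\mu=1$.

**Remark 1.** Take a continuous kernel and a continuous $g$ on a cube of dimension $D\ge3$. Suppose that $m$ is $C^2$, with a unique, interior, nondegenerate minimum $x_*$, and that $W(x_*,\cdot)\not\equiv0$. After a measure-preserving identification of the cube with $I$, (a) and (b) hold with $\beta=D/2$.

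**Assumption 2.** $d\ge(\log n)^\alpha$ for some $\alpha>\max\{2,\beta/(\beta-1)\}$, and $\log n/\log d\to\Lambda\in(1,\infty]$.

By (c), for bounded $f$ the equation $av-T_{W-\theta}v=f$ has a unique solution with $\int av^2<\infty$. This solution is integrable, and $av$ is bounded. Let $h_1$ be the solution for $f=w-\theta$. In the repelling model $\int w=\lambda_*$, and integrating the equation gives $\int h_1=-1$. In both models, therefore,
$$ah_1=T_Wh_1+w,\qquad \theta\Big(1+\int h_1\Big)=0. \tag{2}$$
Define
$$h_{k+1}=\frac{T_Wh_k}{a},\qquad w_1=\frac wa,\qquad w_{k+1}=\frac{T_Ww_k}{a},\qquad \chi=g_*+\int gh_1 .$$
From (2),
$$h_{k+1}=h_k-w_k. \tag{3}$$
The function $w_k$ represents the influence of the agents of lowest degree along walks of length $k$.

## III. Structure of the solutions at large times

This section expresses the solution in terms of
$$Z(t)=\frac1n\sum_ie^{-tM_i},\qquad r_i(t)=\frac{e^{-tM_i}}{Z(t)} .$$
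Assumptions 1 and 2 are in force from now on.

### A. Notation and concentration estimates

Norms and inner products on $\mathbb R^n$ refer to the uniform probability measure. Matrices act as kernels, so $(Bf)_i=n^{-1}\sum_jB_{ij}f_j$. A function on $I$ is identified with its vector of values at the $X_i$, and a vector with multiplication by it. Moduli of matrices, and constants added to the kernels below, are entrywise. Set
$$B=A/\varepsilon_n,\qquad \bar B_{ij}=W(X_i,X_j),\qquad E=B-\bar B,\qquad B_\theta=B-\theta,\qquad b=1+|B|,$$
$$V=M-\lambda_*,\qquad H=V-B_\theta,\qquad z=\langle1,e^{-tV}\rangle .$$
Then $u^{(n)}(t)/Z(t)=e^{-tH}u^{(n)}(0)/z$ and $r=e^{-tV}/z$.

The condition on $\alpha$ allows us to fix exponents with
$$\tfrac1\beta<\kappa<\kappa'<1,\qquad \tfrac12<\nu<1,\qquad \kappa'\nu<\big(1-\tfrac1\alpha\big)\min\big\{\tfrac12,\tfrac1\beta\big\}. \tag{4}$$
Fix also $0<\iota<\min\{\frac14,\frac12-\kappa'\nu\}$ and put $p_0=1/(2\iota)$. Let $\|\cdot\|_\star$ be the largest operator norm on $\ell^p$ over $|1/p-1/2|\le\iota$.

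**Lemma 1.** *Almost surely, for large $n$:*

(i) *$\|V-a\|_\infty\le C\sqrt{\log n/d}$ and $\|E\|_{2\to2}\le C/\sqrt d$.*

(ii) *$\langle1,1_{a\le y}\rangle\asymp y^\beta$ for $(C\log n/n)^{1/\beta}\le y\le1$, and $\|b1_{a\le y}\|_\infty\le Cy^\beta$ for $y\ge d^{-\kappa'\nu}$.*

(iii) *For each $f$ in a given countable family of bounded Borel functions on $I^2$, uniformly in $j\le n$,*
$$\|Bf(X_j,\cdot)-T_Wf(X_j,\cdot)\|_\infty\to0,\qquad \langle1,f(X_j,\cdot)\rangle-\int f(X_j,y)\,dy\to0 .$$

(iv) *The largest eigenvalue of $a^{-1/2}(\bar B-\theta)a^{-1/2}$ is at most $\mu+o(1)$.*

*Proof.* An adjacency matrix with independent edges of probability at most $d/n$, where $d\ge\log n$, is within $C\sqrt d$ of its mean in spectral norm with probability at least $1-n^{-2}$ [15, Thm. 5.2]. Apply this to the positive and negative edges separately to bound $E$.

The other claims in (i)–(iii) concern sums whose terms are independent once $X_i$ and $X_j$ are fixed. They follow from Bernstein's inequality, a union bound over $i,j$ and dyadic $y$, and the Borel–Cantelli lemma.

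For a symmetric $L^2$ kernel, the spectrum of the sampled matrix with zero diagonal converges almost surely to that of the operator, in the $\ell^2$ matching distance [16, Thm. 3.1]. The diagonal in (iv) is nonpositive, so (iv) follows. ∎

The rest of this section is deterministic on this event. It applies to every sequence $t=t_n\to\infty$ with $t\le d^\nu$, and along every subsequence. Put
$$s=t^{-\kappa},\qquad S=\{a\le s\},\qquad Q=S^c,\qquad R=1_Q/a,\qquad \gamma=(1-\mu)s/4 .$$
Note that $ts^\beta\to0$. Summing (ii) over dyadic scales gives
$$\|bR1_{a\le\delta}\|_\infty\le C\delta^{\beta-1}\qquad(0<\delta\le2). \tag{5}$$
In particular, $BR$ is bounded on $\ell^\infty$ and $RB$ is bounded on $\ell^1$.

By (i), (4) and Riesz–Thorin interpolation, $\|V-a\|_\infty=o(s)$ and $\|E\|_\star\le Cd^{\iota-1/2}\le sd^{-c}$. Together with (iv), this gives on $Q$
$$V-\gamma\ge a/2,\qquad H_Q-\gamma\,\mathrm{Id}\succeq(1-\mu)a/2\succeq2\gamma\,\mathrm{Id}, \tag{6}$$
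where $H_Q$ is the compression of $H$ to $Q$.

### B. How influence spreads from $S$

**Lemma 2.** *Let $y\ge0$ vanish outside $S$, with $\|y\|_1\to\pi$, and fix $k\ge1$. Then $\langle1,(RB)^ky\rangle\to\pi\int w_k$. If also $\|y\|_2^2=o(d^k)$, then $\|(RB)^ky-\pi w_k\|_1\to0$.*

*Proof.* Truncate $1/a$ by means of (5) and apply Lemma 1(iii). For bounded $f$ we get
$$BRf=T_W(f/a)+o(1),\qquad \langle1,Rf\rangle=\int f/a+o(1). \tag{7}$$
The errors are uniform over the entries, and over $j$ when $f=f(X_j,\cdot)$. Since $1/a$ is integrable, Assumption 1(b) gives $T_W(f/a)=\int fw/a+o(1)$ on $S$. Iterating, $(BR)^kf=\int fw_k+o(1)$ on $S$. Hence
$$\langle f,(RB)^ky\rangle=\pi\int fw_k+o(1), \tag{8}$$
and $f=1$ gives the first claim.

For the second, put $R_\delta=1_{a>\delta}/a$ and $y_j=(R_\delta B)^jy$. Writing $B=\bar B+E$ gives
$$\|y_{j+1}\|_2\le C_\delta\big(1+d^{-1/2}\|y_j\|_2\big).$$
The hypothesis on $\|y\|_2$ then implies $\|Ey_{k-1}\|_2\to0$. By (5), replacing $R$ with $R_\delta$ costs $O(\delta^{\beta-1})$ in $\ell^1$. Letting $\delta\to0$ after $n\to\infty$, we obtain
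$$(RB)^ky=R\bar B(RB)^{k-1}y+o(1)\quad\text{in }\ell^1 .$$

If $k\ge2$, (8) with $f=W(X_j,\cdot)$ gives $\bar B(RB)^{k-1}y=\pi T_Ww_{k-1}+o(1)$ uniformly. If $k=1$, the vector $\bar By-\pi w$ is bounded, and it tends to zero in $\ell^1$ by Assumption 1(b) and Lemma 1(iii). In both cases we may multiply by $R$, which is uniformly integrable by (5). Finally, $\|1_Sw_k\|_1\to0$ by the law of large numbers. ∎

### C. Elimination of the agents in $Q$

Let $P(\tau)=e^{-\tau H_Q}$, extended by zero, and let $*$ denote convolution in time. The expansion of $\int P$ over walks need not converge absolutely. The next lemma provides an entrywise bound nevertheless, by expanding only in the noise $E$.

**Lemma 3.** *For every $N$ and large $n$, there are symmetric $P',P''$ with $P=P'+P''$ and*
$$\int_0^\infty e^{\gamma\tau}|P'(\tau)|1\,d\tau\le C_NR,\qquad \int_0^\infty e^{\gamma\tau}\|P''(\tau)\|_\star\,d\tau\le d^{-N}.$$
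*Moreover, $\int_0^\infty e^{\gamma\tau}\|P(\tau)\|_\star\,d\tau\le Cs^{-3}$.*

*Proof.* All operators are compressed to $Q$. Let $U=\bar B-\theta$ and $P_0(\tau)=e^{-\tau(V-E)}$. Duhamel's formula, used twice, gives
$$P=P_0+P_0*Y*P_0,\qquad Y(d\tau)=U\delta_0(d\tau)+UP(\tau)U\,d\tau. \tag{9}$$
For each column $U_i$, (6) yields
$$\int e^{\gamma\tau}\langle U_i,P(\tau)U_i\rangle\,d\tau=\langle U_i,(H_Q-\gamma\,\mathrm{Id})^{-1}U_i\rangle\le C\langle1,R\rangle\le C .$$
Since $P(\tau)$ is positive semidefinite, every entry of $\int e^{\gamma\tau}|Y|$ is at most $C$. The entries of $UP(\tau)U$ are also at most $Ce^{-3\gamma\tau}$, so $\int e^{\gamma\tau}\|Y\|_\star\le C/s$.

Expand $P_0=\sum_kD*(ED)^{*k}$, where $D(\tau)=e^{-\tau V}$. Integrated against $e^{\gamma\tau}$, the $\star$-norm of the $k$-th term is at most $(2/s)(2d^{-c})^k$, and its modulus is at most $2^{k+1}(Rb)^kR$. By (5), $(Rb)^kR1\le C^kR$.

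Define $P'$ by (9), with $P_0$ replaced by a sufficiently long fixed partial sum. The three bounds follow. ∎

Set $G=\int_0^\infty P'(\tau)\,d\tau$ and $\Psi_0=1_S+GB_\theta1_S$. By Lemma 3 and symmetry,
$$|Gf|\le CR\|f\|_\infty,\qquad \|Gf\|_1\le C\|Rf\|_1,\qquad \|G-H_Q^{-1}\|_{2\to2}\le d^{-N}. \tag{10}$$

**Proposition 2.** *We have $\|r1_Q\|_1\to0$. If $\|r\|_{p_0}\le d^{C_0}$ and $N>C_0+7$, then*
$$\big\|e^{-tH}u^{(n)}(0)/z-\Psi_0\,r\,\Psi_0^{\mathsf T}u^{(n)}(0)\big\|_1\to0 .$$

*Proof.* Let $s'=t^{-\kappa'}$ and $\omega=\sqrt{ss'}$. By Lemma 1, $V\ge-s'$ everywhere, and $V\le2s'$ on a fraction at least $cs'^\beta$ of the agents. Thus $z\ge cs'^\beta e^{-2ts'}$, and
$$e^{-t\omega}=o(z),\qquad \omega=o(\gamma). \tag{11}$$
This proves the first claim.

Define operator-valued measures
$$\Psi(d\tau)=1_S\delta_0(d\tau)+P(\tau)B_\theta1_S\,d\tau,\qquad F=1_SB_\theta\Psi,$$
and let $D_S(\tau)=1_Se^{-\tau V}$. The Schur complement formula for the resolvent of $H$ is the Laplace transform of
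$$e^{-tH}=P(t)+(\Psi*\Theta*\Psi^{\mathsf T})(t),\qquad \Theta=\sum_{k\ge0}D_S*(F*D_S)^{*k}. \tag{12}$$
We apply (12) to the bounded vector $u^{(n)}(0)$ and measure errors in $\ell^1$. The term $P(t)$ contributes $o(z)$, by (6) and (11).

*Step 1: entrywise bounds.* Let $\Psi',F',\Theta'$ be defined with $P'$ in place of $P$. Put $\hat\Psi=\int e^{\gamma\tau}|\Psi'|$ and $\hat F=\int e^{\gamma\tau}|F'|$. Lemmas 1(ii) and 3, with (5), give
$$\hat\Psi^{\mathsf T}1\le C,\qquad \hat F1\le Cs^\beta. \tag{13}$$
Thus $\hat\Psi$ is bounded on $\ell^1$. Being symmetric, $\hat F$ has norm $o(1/t)$ on every $\ell^p$.

Let $\bar V=\min(V,\gamma)$. An entry of the $k$-th term of $\Theta'(\tau)$ is a sum over sequences $i_0,\dots,i_k$ in $S$. If the factors $F'$ use a total time $\tau'$, the convolution of the $k+1$ exponentials is at most
$$\frac{\tau^k}{k!}e^{-(\tau-\tau')\min_lV_{i_l}}\le\frac{\tau^k}{k!}e^{\gamma\tau'}\sum_{l=0}^ke^{-\tau\bar V_{i_l}} .$$
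Consequently,
$$|\Theta'(\tau)-D_S(\tau)|\le\sum_{k\ge1}\frac{\tau^k}{k!}\sum_{l=0}^k\hat F^{\,l}e^{-\tau\bar V}\hat F^{\,k-l}. \tag{14}$$

*Step 2: removal of $P''$.* Put $\Xi=\|e^{-t\bar V}\|_{p_0}$, so that $e^{-\gamma t}\le\Xi\le2d^{C_0}z$. By (14) and Hölder's inequality, for $\tau\le t$,
$$\|\Theta'(\tau)\|_{p\to q}\le C\,\Xi^{\tau/t}\qquad\text{when }\ \frac1q=\frac1p+\frac{2\iota\tau}t .$$
Insert $\Theta=\sum_j\Theta'*((F-F')*\Theta')^{*j}$ in (12) and apply this bound successively, starting from $1/p=1/2-\iota$. The total time is at most $t$, so the exponents remain in the range that defines $\|\cdot\|_\star$.

If a time $\tau'$ is spent outside the factors $\Theta'$, the powers of $\Xi$ multiply to $\Xi^{1-\tau'/t}\le\Xi e^{\gamma\tau'}$. By Lemma 3, the $j$-th term is therefore at most $Cs^{-6}(Ctd^{-N})^j\Xi$. The terms with $j\ge1$ sum to $o(z)$. In the same way, replacing $\Psi$ by $\Psi'$ in the term $j=0$ costs $O(s^{-3}d^{-N}\Xi)=o(z)$.

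*Step 3: removal of repeated visits to $S$.* We have $e^{-(t-\tau')\bar V}\le e^{\gamma\tau'}e^{-t\bar V}$. By (13) and (14), replacing $\Theta'$ by $D_S$ costs at most
$$C\|e^{-t\bar V}\|_1\sum_{k\ge1}\frac{(k+1)(Cts^\beta)^k}{k!}=o(z).$$

*Step 4: removal of the delay.* For every $\tau\ge0$,
$$\big|1_{\tau\le t}\,e^{-(t-\tau)V}-e^{-tV}\big|\le e^{\gamma\tau}\Big[\Big(\frac\omega\gamma+e^{-\gamma t}\Big)e^{-tV}+e^{-t\omega}\Big].$$
This is immediate if $\tau>t$ or $V>\omega$. Otherwise $|V|\le\omega$, and it follows from $e^{\omega\tau}-1\le(\omega/\gamma)e^{\gamma\tau}$. By (11) and (13), we may replace $(\Psi'*D_S*\Psi'^{\mathsf T})(t)$ by $\Psi_0e^{-tV}\Psi_0^{\mathsf T}$ at cost $o(z)$. ∎

### D. Long-time expansion

**Theorem 1 (Structure of solutions).** *Under Assumptions 1 and 2, the following holds almost surely. Let $t_n\to\infty$ with $t_n\le d^\nu$, and suppose that $r=r(t_n)$ satisfies $\|r\|_{p_0}\le d^{C_0}$ for a constant $C_0$. If $J\ge1$ is an integer with $\|r\|_2^2=o(d^J)$, then*
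$$\left\|\frac{u^{(n)}(t_n)}{Z(t_n)}-\chi\Big(\sum_{k=0}^{J-1}(RB)^kr+h_J\Big)\right\|_1\to0. \tag{15}$$

*Proof.* Take $N>J+C_0+7$. We identify the two outer factors in Proposition 2.

Let $v$ solve $av-T_{W-\theta}v=g$. By (7) with $f=av$, we have $H_Q1_Qv=u^{(n)}(0)+o(1)$ uniformly on $Q$. By (10),
$$Gu^{(n)}(0)=1_Qv+o(1)R+e,\qquad \|e\|_2\le Cd^{-N}.$$
Hence, uniformly on $S$,
$$\Psi_0^{\mathsf T}u^{(n)}(0)-B_\theta e=g_*+\int(w-\theta)v+o(1)=\chi+o(1),$$
where the last step uses the symmetry of $a-T_{W-\theta}$. Also $\|rB_\theta e\|_1\le C\|r\|_2\|e\|_2\to0$. Since $\Psi_0$ is bounded on $\ell^1$, the normalized solution equals $\chi\Psi_0y+o(1)$, where $y=r1_S$.

It remains to show that $GB_\theta y$ is close in $\ell^1$ to
$$v'=\sum_{k=1}^{J-1}(RB)^ky+1_Qh_J .$$
We have $\|v'\|_1\le C$ and $\|v'\|_2\le Cd^{J+C_0}$. By (10), it suffices to prove that the residual
$$R(H_Qv'-B_\theta y)=\Big(\frac Va-1\Big)v'+\big[1_Qh_J-(RB)^Jy-RB1_Qh_J\big]+\theta R\langle1,y+v'\rangle$$
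tends to zero in $\ell^1$.

The first term is $o(1)$. By Lemma 2 and (7), the bracket is $h_J-w_J-h_{J+1}+o(1)$, which is $o(1)$ by (3). Finally, Lemma 2 and (3) give $\langle1,y+v'\rangle\to1+\int h_1$, so the last term is $o(1)$ by (2). ∎

**Theorem 2 (Long-time behavior on the graphon).** *Under Assumption 1, with $Z_W(t)=\int e^{-tm}$,*
$$\left\|\frac{u(t)-\chi e^{-tm}}{Z_W(t)}-\chi h_1\right\|_{L^1}\to0\qquad\text{as }t\to\infty .$$
*In particular, $u(t)/Z_W(t)\to\chi h_1$ in measure.*

*Proof.* Apply the preceding arguments on the probability space $I$, with $V=a$, $B=\bar B=W$ and $E=0$. Each operator is a multiplication plus an integral operator, and moduli are taken on the two parts separately. The conclusions of Lemma 1 hold at all scales by Assumption 1.

Since $E=0$, we have $P''=0$, and Lemma 2 needs no bound on $\|y\|_2$. The hypotheses on $r$ are then unnecessary, and (15) holds with $J=1$. Finally, $e^{-tm}/Z_W(t)\le Ct^\beta e^{-ta}\to0$ almost everywhere. ∎

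## IV. The cascade on sampled graphs

By Theorem 1, the opinion of a typical agent depends on how concentrated $r(t)$ is. Subsection A computes this concentration, Subsection B deduces the cascade, and Subsection C identifies its end.

**Definition 1 (Profile).** The vectors $u^{(n)}(t_n)$ have *profile* $f$ if there are random sets $\mathcal N_n$ of agents such that, in probability,
$$\frac{|\mathcal N_n|}n\to0,\qquad \frac1n\sum_{j\notin\mathcal N_n}\left|\frac{u^{(n)}_j(t_n)}{Z(t_n)}-f(X_j)\right|\to0 .$$

In that case, all but $o(n)$ of the agents with $f(X_j)\ne0$ hold an opinion with the sign of $f(X_j)$.

### A. Concentration of the weights

Define the increasing function
$$\ell_n(t)=\frac{\beta\log t+\sigma^2t^2/(2d)}{\log d}. \tag{16}$$
We regard $r_i/n$ as a probability distribution on the agents. For one statement we use the Hölder condition
$$\|W(x,\cdot)-w\|_1\le Ca(x)^c. \tag{17}$$

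**Lemma 4.** *Let $t=t_n\to\infty$ be deterministic, with $\ell_n(t)\to\ell<\Lambda$. Then $\|r\|_{p_0}\le d^{C}$ with probability tending to one, and the following weak limits hold in probability.*

(i) *The law of $\log r/\log d$ under $r$ tends to the point mass at $\ell$.*

(ii) *If (17) holds and $t^2/d\to\infty$, the law of $\frac{\sqrt d}{\sigma t}\big(\log r-\ell_n(t)\log d\big)$ under $r$ tends to the standard normal law.*

*Proof.* Passing to subsequences, assume that the two terms of (16) tend to $\ell_1$ and $\ell_2$. In particular $t^2=O(d\log d)$. Condition on the latent variables, and put $z(q)=\langle1,e^{-qtV}\rangle$ and $\bar z(q)=\mathbb E\,z(q)$.

*The mean.* Hoeffding's inequality gives $\mathbb EV_i=a_i+O(\sqrt{\log n/n})$, and this error is $o(1/t)$ because $\Lambda>1$. Expanding the cumulant generating functions of the edges,
$$\log\mathbb Ee^{-qtV_i}=-qta_i+\frac{q^2\sigma_i^2t^2}{2d}+o(1),\qquad \sigma_i^2=\|W(X_i,\cdot)\|_1+O(n^{-c}).$$
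Agents with $a_i>t^{-1/2}$ contribute $o(t^{-\beta})$ to $\bar z(q)$. For the others, $\sigma_i^2\to\sigma^2$. Since $t^\beta=o(n/\log n)$, Lemma 1(ii) gives, locally uniformly in $q>0$,
$$\bar z(q)=\psi_n(q)\,t^{-\beta}\exp\Big(\frac{q^2(\sigma^2+o(1))t^2}{2d}+o(1)\Big),\qquad \psi_n(q):=t^\beta\langle1,e^{-qta}\rangle\asymp1. \tag{18}$$
Thus $\bar z(q)=d^{-\ell_1+q^2\ell_2+o(1)}$.

*Concentration.* We claim that $z(q)/\bar z(q)\to1$ in probability whenever $\ell_1+q^2\ell_2<\Lambda$. The argument also covers convergent sequences of values of $q$. For small $\delta>0$, let
$$Y_i=\min\{e^{-qtV_i},\,d^{2q^2\ell_2+\delta}\}.$$
Comparison with $\bar z(q(1+\eta))$ shows that this truncation removes at most a fraction $d^{-\eta\delta+\eta^2q^2\ell_2+o(1)}$ of the mean. The fraction tends to zero for small $\eta>0$.

Resampling the edge $ij$ changes it with probability at most $2\varepsilon_n$, and changes $\sum_lY_l$ by at most $C(t/d)(Y_i+Y_j)$. The values of $Y_i$ with and without that edge are comparable. The Efron–Stein inequality therefore gives
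$$\frac{\operatorname{Var}\sum_iY_i}{(n\bar z(q))^2}\le\frac{Ct^2}d\cdot\frac{\sum_i\mathbb EY_i^2}{(n\bar z(q))^2}\le\frac{d^{\ell_1+q^2\ell_2+\delta+o(1)}}n\to0 .$$
This proves the claim.

*Conclusion.* We have $\langle1,r^{1+\eta}\rangle=z(1+\eta)/z(1)^{1+\eta}$. Markov's inequality for $z(p_0)$ gives the bound on $\|r\|_{p_0}$. For small fixed $\eta$ of either sign, the claim gives $\langle1,r^{1+\eta}\rangle=d^{\eta\ell+\eta^2\ell_2+o(1)}$, and Chernoff's bound gives (i).

In the setting of (ii), condition (17) removes the error next to $\sigma^2$ in (18). Take $\eta=x\sqrt d/(\sigma t)$ with $x$ fixed. The functions $\log\psi_n$ are convex and locally bounded, so $\psi_n(1+\eta)/\psi_n(1)^{1+\eta}\to1$. Hence
$$d^{-\eta\ell_n(t)}\langle1,r^{1+\eta}\rangle\to e^{x^2/2},$$
which proves (ii). ∎

### B. The successive profiles

Define the switching times by $\ell_n(t^{(k)})=k$. They satisfy
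$$t^{(k)}\sim d^{k/\beta}\quad\text{if }k<\beta/2,\qquad t^{(k)}\sim\frac{\sqrt{(2k-\beta)\,d\log d}}{\sigma}\quad\text{if }k>\beta/2 .$$

**Theorem 3 (Cascade of realignments).** *Consider either model under Assumptions 1 and 2.*

(i) *Let $t_n\to\infty$ be deterministic, with $\ell_n(t_n)\to\ell<\Lambda$, where $\ell$ is not a positive integer. Then $u^{(n)}(t_n)$ has profile $\chi h_{\lfloor\ell\rfloor+1}$.*

(ii) *Assume (17). Let $k$ be an integer with $\beta/2<k<\Lambda$, and let $x\in\mathbb R$. At time $t^{(k)}+x\sqrt d/\sigma$, the profile is*
$$\chi\big[(1-\Phi(x))\,h_k+\Phi(x)\,h_{k+1}\big],$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* In (i), put $k=\lfloor\ell\rfloor+1$. Passing to subsequences, we may assume that the conclusions of Lemma 4 hold almost surely. Then (15) holds for some fixed $J>k+1$.

Say that a vector $y\ge0$ has *level* $k$ if it is supported on $o(nd^{1-k})$ agents of $S$ and $\max y=o(d^k)$. Suppose that $\|y\|_1\to\pi$. All degrees are at most $Cd$, so for $j<k$ the vector $(RB)^jy$ is supported on $o(n)$ agents. For $j\ge k$, Lemma 2 gives $(RB)^jy=\pi w_j+o(1)$. By (3), outside $o(n)$ agents and up to $o(1)$ in $\ell^1$,
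$$\sum_{j<J}(RB)^jy+\pi h_J=\pi(w_k+\dots+w_{J-1}+h_J)=\pi h_k. \tag{19}$$

For (i), restrict $r$ to $S\cap\{d^{\ell-\delta}\le r\le d^{\ell+\delta}\}$. By Lemma 4(i) and Proposition 2, the discarded mass is $o(1)$. For small $\delta$ the restricted vector has level $k$; when $k=1$, the support condition follows from $|S|=o(n)$. Now apply (19).

For (ii), note that $(\ell_n(t)-k)\log d=x\sigma t/\sqrt d+O(1)$ and $t/\sqrt d\asymp\sqrt{\log d}$. Restrict $r1_S$ to the sets
$$\{d^{k-1/2}\le r\le d^k/\log d\}\quad\text{and}\quad\{d^k\log d\le r\le d^{k+1/2}\}.$$
The two restrictions have levels $k$ and $k+1$. By Lemma 4, their masses tend to $1-\Phi(x)$ and $\Phi(x)$. Apply (19) to each. ∎

### C. The final camps

To go beyond the time $d^\nu$, we need a gap between the two smallest entries $V_{(1)}\le V_{(2)}$ of $V$.

**Lemma 5.** *If $\Lambda<\infty$ and $\frac12<\nu'<1$, then $\Pr(V_{(2)}-V_{(1)}\le d^{-\nu'})\to0$.*

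*Proof.* Condition on the latent variables. By Lemma 1, only agents with $a_i\le\delta$ can be minimizers. For these agents, and small fixed $\delta$, the variable $D_i=dM_i$ has variance at least $\sigma^2d/2$. Up to an integer shift, it is a sum of independent Bernoulli variables. Let $\pi_i$ be its mass function.

Such sums are unimodal, with a mode within one of the mean [17]. Tilt $\pi_i(j)$ by $e^{-\zeta j}$, where $\zeta=C_1\sqrt{\log n/d}$. The tilted law is of the same kind, and its mean is lower by at least $c\zeta d$. Therefore
$$\pi_i(j+1)\le e^\zeta\pi_i(j)\qquad\text{for }j\ge\mathbb ED_i-c\zeta d+1. \tag{20}$$
For large $C_1$, Bernstein's inequality gives $\Pr(D_i\le\mathbb ED_i-c\zeta d/2)\le n^{-2}$.

Let $Y_i$ be the minimum of the $D_j$, $j\ne i$, computed after deleting $i$. It is independent of $D_i$ and differs from $\min_{j\ne i}D_j$ by at most one. Put $\Delta=d^{1-\nu'}+1$, so that $\Delta\zeta\to0$. If $i$ is a minimizer and the gap is at most $d^{-\nu'}$, then $|D_i-Y_i|\le\Delta$.

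Consider a value $j>\mathbb ED_i-c\zeta d/2$ in this range. By (20), $\pi_i(j)\le e^2\pi_i(j')$ for every integer $j'\in[Y_i-1/\zeta,\,Y_i-\Delta-1]$. There are at least $1/(2\zeta)$ such integers, and each makes $i$ the unique minimizer. Hence
$$\Pr(|D_i-Y_i|\le\Delta)\le n^{-2}+C\Delta\zeta\,\Pr(i\text{ is the unique minimizer}).$$
Summing over $i$ proves the lemma. ∎

**Theorem 4 (Final camps).** *Under Assumptions 1 and 2, suppose that $\Lambda$ is finite and not an integer, and let $K=\lceil\Lambda\rceil$. For every $\delta>0$ there are random sets $\mathcal N_n$ and positive normalizations $\tilde Z(t)$ such that, in probability, $|\mathcal N_n|/n\to0$ and*
$$\sup_{t:\ \ell_n(t)\ge K-1+\delta}\ \frac1n\sum_{j\notin\mathcal N_n}\left|\frac{u_j^{(n)}(t)}{\tilde Z(t)}-\chi h_K(X_j)\right|\to0 .$$

*Proof.* We may assume $K-1+\delta<\Lambda$. Let $\ell_n(t')=K-1+\delta$ and $t_*=d^\nu$. The set $\mathcal J=\{r(t')\ge d^{K-1+\delta/2}\}$ has $o(nd^{1-K})$ elements. By Lemma 4, it carries mass $1-o(1)$ under $r(t')$. It consists of the agents with the lowest values of $V$, so its mass under $r(t)$ is nondecreasing in $t$.

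Let $\mathcal N_n$ be the set of agents within distance $K-1$ of $\mathcal J$. Then $|\mathcal N_n|=o(n)$. Since $r\le n=o(d^K)$, Theorem 1 applies with $J=K$ to every sequence in $[t',t_*]$, hence uniformly on this interval. The sum $\sum_{k<K}(RB)^k(r1_{\mathcal J})$ vanishes outside $\mathcal N_n$. This proves the claim on $[t',t_*]$, with $\tilde Z=Z$.

For later times, use the sets $S,Q$ that correspond to $t_*$. Let $\lambda\le\gamma$. By (6), the number of eigenvalues of $H$ below $\lambda$ equals the number of negative eigenvalues of the Schur complement
$$(V-\lambda)1_S-\int e^{\lambda\tau}F(d\tau).$$
By (13) and Lemma 3, the integral has norm $o(1/t_*)$. Moreover $V_{(2)}\le2t_*^{-\kappa'}=o(\gamma)$, so $V_{(1)}$ and $V_{(2)}$ are attained in $S$. The two lowest eigenvalues of $H$ thus satisfy
$$\lambda_j(H)=V_{(j)}+o(1/t_*),\qquad j=1,2 .$$

Apply Lemma 5 with $\nu'<\nu$. With probability tending to one,
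$$t_*\big(\lambda_2(H)-\lambda_1(H)\big)\ge\tfrac12d^{\nu-\nu'},\qquad \langle1,e^{-t_*V}\rangle\sim e^{-t_*\lambda_1(H)}/n .$$
For $t>t_*$, set $\tilde Z(t)=e^{-t(\lambda_*+\lambda_1(H))}/n$. By the spectral theorem, $u^{(n)}(t)/\tilde Z(t)$ differs from $u^{(n)}(t_*)/Z(t_*)$ by $o(1)$ in $\ell^1$, uniformly in $t>t_*$. ∎

## V. Discussion

The convergence theorem of [1] concerns absolute $L^2$ errors on bounded intervals. Theorems 3 and 4 describe normalized opinions on unbounded ones, in a regime where the perturbation theory of isolated eigenvalues used in [7], [8] is unavailable. Localization results such as [9], [10] identify where an eigenvector has most of its $\ell^2$ mass. The camps are instead decided by the other entries, which are about $n$ times smaller than the peak. We are not aware of an earlier description of the profiles $h_k$ for $k\ge2$, or of the switches between them.

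Several ingredients are classical. Assumption 1(c) is a Birman–Schwinger condition, and (12) is the Feshbach–Schur reduction. A limit made of a point mass and an integrable density, as in Theorem 2, appears in Kingman's model of selection and mutation [11]. Organizing walks by their most favorable site is standard for the parabolic Anderson model [12]. Lemma 4 adapts the analysis of the random energy model [13], [14] to dependent degrees.

Our hypotheses are more restrictive than those of [1]. We do not treat $\beta\le1$, the resonant case $\mu=1$, several types at the minimum degree, or degrees between $\log n$ and $(\log n)^\alpha$. The final state is identified only for finite non-integer $\Lambda$.

## VI. Examples

Both examples use $f(x)=(1+x^{2/3})/2$. They have $\beta=3/2$ and satisfy (17), so every switch is sharp.

**Example 1 (Repeated reversals).** Take the opposing model with $W(x,y)=-f(x)f(y)$ and $g=1$. Then $a=\frac25x^{2/3}$, $w=-f/2$, $\sigma^2=\frac25$ and $\mu=0$. With $\rho=\int f^2/a$,
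$$h_k=\frac{(-1)^k\rho^{k-1}}{2(1+\rho)}\,\frac fa,\qquad \chi=1-\frac{\int f/a}{2(1+\rho)}>0,$$
where the inequality follows from $f\ge\frac12$.

On the graphon, the fraction of negative opinions tends to one. On the sampled graph, all but $o(n)$ agents have sign $(-1)^k$ in stage $k$, and they reverse together at the times
$$t^{(k)}\sim\sqrt{(5k-15/4)\,d\log d}.$$
Almost everyone ends positive if $d=n^{0.6}$, and almost everyone ends negative if $d=n^{0.4}$. If $d=(\log n)^4$, the number of collective reversals tends to infinity with $n$.

**Example 2 (Camps that dissolve).** Split $I$ into intervals $I_1\ni0$ and $I_2$ on which $f$ has equal integrals. Let $W(x,y)=f(x)f(y)$ within an interval and $qf(x)f(y)$ across, where $0<q<1$. The repelling model is then the classical DeGroot model.

Put $\rho_i=\int_{I_i}f^2/a$. On the span of the functions $1_{I_i}f/a$, the operator $a^{-1}T_W$ has matrix
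$$\begin{pmatrix}\rho_1&q\rho_2\\q\rho_1&\rho_2\end{pmatrix},$$
with eigenvalues $\mu_1>\mu_2>0$. The smaller eigenvalue exceeds one at $q=0$ and vanishes at $q=1$. Take $q$ slightly above its last crossing of one, so that $\mu_2<1<\mu_1$.

The form $\int av^2-\langle v,T_Wv\rangle$ is then nondegenerate, with exactly one negative direction. It is negative on constants, and constants are orthogonal for this form to functions of mean zero. It is therefore positive on the latter, which gives $\mu<1$.

Decompose $(1,0)^{\mathsf T}=v_1+v_2$ into eigenvectors, with signs $(+,+)$ and $(+,-)$. Up to a positive constant,
$$h_k=\frac fa\left(\frac{\mu_2^k}{1-\mu_2}\,v_2-\frac{\mu_1^k}{\mu_1-1}\,v_1\right).$$
Let $\chi\ne0$. Since $\mu_2$ is close to one, the camps of the first stage are the two communities, and the graphon keeps them forever. For all large $k$, however, $h_k<0$ everywhere. A sparse enough sample therefore loses this division: almost all agents move to the same side of the average, which is balanced by $o(n)$ extreme opinions.

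Whenever $W\ge0$, (3) shows that $h_k$ is nonincreasing in $k$. The repeated reversals of Example 1 thus require negative ties.

## VII. Conclusion

Under Assumptions 1 and 2, the graphon describes the first stage of a deterministic cascade on the sampled network. The later profiles can still be computed from the graphon, while the degree determines their timing and their number. The main remaining case is $\beta\le1$, where $1/a$ is not integrable and repeated visits to the agents of lowest degree can no longer be neglected.

## References

[1] R. Prisant, F. Garin, P. Frasca, "Opinion dynamics on signed graphs and graphons," arXiv:2505.04472, 2025.

[2] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[3] G. Shi, C. Altafini, J. S. Baras, "Dynamics over signed networks," *SIAM Review*, vol. 61, 2019.

[4] P. DeMarzo, D. Vayanos, J. Zwiebel, "Persuasion bias, social influence, and unidimensional opinions," *Q. J. Econ.*, vol. 118, 2003.

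[5] G. S. Medvedev, "The nonlinear heat equation on W-random graphs," *Arch. Ration. Mech. Anal.*, vol. 212, 2014.

[6] B. Bonnet, N. Pouradier Duteil, M. Sigalotti, "Consensus formation in first-order graphon models with time-varying topologies," *Math. Models Methods Appl. Sci.*, vol. 32, 2022.

[7] Y. Xing, A. Bizyaeva, M. T. Schaub, K. H. Johansson, "Nonlinear opinion dynamics over graphons," arXiv:2612.16030, 2026.

[8] U. von Luxburg, M. Belkin, O. Bousquet, "Consistency of spectral clustering," *Ann. Statist.*, vol. 36, 2008.

[9] S. Dawn, S. Ghosh, C. Meena, T. Rogers, C. Hens, "Origins of instability in dynamical systems on undirected networks," arXiv:2512.09765, 2025.

[10] J. Alt, R. Ducatez, A. Knowles, "Poisson statistics and localization at the spectral edge of sparse Erdős–Rényi graphs," *Ann. Probab.*, vol. 51, 2023.

[11] J. F. C. Kingman, "A simple model for the balance between selection and mutation," *J. Appl. Probab.*, vol. 15, 1978.

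[12] W. König, *The Parabolic Anderson Model*. Birkhäuser, 2016.

[13] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Phys. Rev. B*, vol. 24, 1981.

[14] G. Ben Arous, L. Bogachev, S. Molchanov, "Limit theorems for sums of random exponentials," *Probab. Theory Relat. Fields*, vol. 132, 2005.

[15] J. Lei, A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, vol. 43, 2015.

[16] V. Koltchinskii, E. Giné, "Random matrix approximation of spectra of integral operators," *Bernoulli*, vol. 6, 2000.

[17] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 35, 1964.
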